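# The Value of Optimizing Generators for Backtracking Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models for Automated Theorem Proving (ATP) are usually trained with cross-entropy (CE) and then run inside a search. Compute-Aligned Training (CAT) optimizes for the search instead. We ask how much test-time compute this can save: by what factor must the budget of the CE minimizer grow before it matches the best generator for that search? We answer this for the trace-supported objectives of Ousherovitch and Tewari. For proofs of length $L$, the worst-case factor is $\Theta(\log L)$ for three of their six strategies and $\Theta(L)$ for the other three. These moderate values depend on the backtracking being memoryless. When the retreat after a miss has a fixed law, the factor is polynomial **if and only if that law is geometric**. For every other law, there are problems on which CAT almost always succeeds while CE almost always fails with exponentially more compute. For an arbitrary backtracking rule, an explicit measure of memory determines the logarithm of the factor to within a multiplicative $O(\log L)$.

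## 1 Introduction

A neural theorem prover has two parts: a generator that proposes tactics, and a search that decides where to continue after a failure. The generator is normally fitted to demonstrations with CE, which takes no account of the search. Ousherovitch and Tewari [1] close this gap by modeling the search along a demonstrated trace and training on its probability of success. They construct such CAT losses for six strategies and observe improvements over CE in Lean.

A practitioner could also keep the CE model and search for longer. The value of alignment is the extra compute that this would take. We call the worst-case budget multiplier the *alignment gain*. To isolate the effect of the objective, we compare the population minimizer of CE with the best possible generator.

The gain turns out to depend on one property of the search. Suppose that a retreat has already discarded several steps. If it continues exactly as a fresh retreat from that point would, the rule is *memoryless*, and CE is within a factor $O(L)$ of optimal. Otherwise the gain can be exponential or infinite. Table 1 shows how abrupt the change is. CE is nearly optimal for always retrying and for always restarting, but exponentially suboptimal for a coin flip between the two.

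**Table 1: Alignment gain at a fixed small tolerance.** Budgets count tactic expansions.

| Trace-supported strategy | Gain |
|---|---|
| Pass@$N$, randomized DFS (RDFS), value-guided DFS (VDFS) | $\Theta(\log L)$ |
| Best-first (BFS), depth-first (DFS), Monte Carlo tree search (MCTS) | $\Theta(L)$ |
| Retry, but restart with a fixed probability $q\in(0,1)$ | $e^{\Theta(L)}$ |
| Undo the last accepted tactic after each miss | $\infty$ for $L\ge3$ |

### 1.1 Related Work

**Test-Time Aligned Training.** Chen et al. [2] show that CE can be misaligned with Pass@$N$ and bound the confidence of an optimal policy. CAT was introduced for flat strategies in [3] and extended to trees in [1], whose analysis compares gradient weights. Papagiannis et al. [4] derive a constrained optimal decoder for Pass@$N$. To our knowledge, no earlier work determines the compute that alignment can save in a tree search, or identifies the searches for which CE suffices.

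**Likelihood and Independent Sampling.** The closest results concern independent rollouts. Under a source $\mu$, no distribution $\pi$ satisfies $\pi(\tau)\ge x\mu(\tau)$ with probability above $1/x$. This is the competitive optimality of likelihood familiar from coding [5, 6], and it bounds the gain of Pass@$N$ independently of $L$ when budgets count rollouts. The coverage principle [7] likewise connects likelihood ratios to Best-of-$N$. For moments of the number of guesses, tilted distributions are better [8]. We determine how far competitive optimality extends once partial proofs are retained. Our lower bounds are in the spirit of the fact that the logarithm is essentially the only local proper scoring rule [9].

**Policy-Guided Search.** Levin tree search and its rerooted variant have running-time bounds in terms of a given policy [10, 11]. Rohatgi et al. [12] use stochastic backtracking to tolerate verifier errors. We hold the search fixed and vary the generator.

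### 1.2 Contributions

- **Sharp Gains for Memoryless Search.** We determine the gain of every memoryless rule, and of all six strategies in [1], up to constants at fixed tolerance (Theorems 1 and 2).
- **A Characterization for All Backtracking Rules.** We bound the logarithm of the gain on both sides by a measure of memory. The two bounds differ by a factor $O(\log L)$, and each is attained (Theorem 3).
- **Exponential Separations Attained by CAT.** For every non-geometric retreat law, the minimizer of the CAT loss itself can save exponentially much compute (Theorem 4).

## 2 A General Measure of Alignment Gain

This section defines the gain and relates it to mean search time. Logarithms are natural unless a base is shown.

### 2.1 Setup

Fix $L\ge2$ and a finite tactic set $\mathcal Y$. A demonstration $\tau=(y_1,\dots,y_L)$ is drawn from a *source* $\mu$ on $\mathcal Y^L$. The source describes what remains uncertain about the proof, given what the generator can see. States record their history, so a *generator* $\pi$ specifies a distribution $\pi(\cdot\mid y_{<t})$ at each prefix. Write
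$$\pi_t=\pi(y_t\mid y_{<t}),\qquad \mu_t=\mu(y_t\mid y_{<t}).$$
The expected CE loss $\mathbb E[-\sum_t\log\pi_t]$ is minimized by $\pi=\mu$.

### 2.2 Search as Backtracking Dynamics

As in [1], every non-demonstrated tactic counts as a miss. This is exact when the verifier rejects all such tactics.

Given step probabilities $p=(p_1,\dots,p_L)$, the search starts at step $1$. An expansion at step $t$ advances to $t+1$ with probability $p_t$. Otherwise the search resumes at a random step in $\{1,\dots,t\}$. A *backtracking rule* fixes the law of this step as a function of $t$. We encode it by
$$b(k,t)=\mathbb P(\text{the search resumes at a step}\le k\mid\text{miss at }t),\qquad k<t.$$
Thus $b(k,t)$ is the probability that the miss undoes step $k$, and it is nondecreasing in $k$.

Let $T$ be the number of expansions needed to reach step $L+1$. The trace-supported objective is $\widehat J(p;N)=\mathbb P(T\le N)$. For any function of $p$, the argument $\pi$ means $p=(\pi_1,\dots,\pi_L)$. The success rate of a generator is
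$$J_\mu(\pi,N)=\mathbb E_{\tau\sim\mu}\,\widehat J(\pi;N).$$
A *CAT minimizer* $\pi^{\mathrm{CAT}}$ at budget $N$ minimizes $\mathbb E_{\tau\sim\mu}[-\log\widehat J(\pi;N)]$.

### 2.3 The Alignment Gain

The alignment gain of a strategy at tolerance $\varepsilon\in(0,1)$ is
$$\Gamma_\varepsilon=\inf\big\{C\ge1:\ J_\mu(\mu,CN)\ge J_\mu(\pi,N)-\varepsilon\ \text{ for all }\mathcal Y,\mu,\pi,N\big\}.$$
The competitor may depend on the source, the search and the budget. An upper bound on $\Gamma_\varepsilon$ therefore limits every training method under this objective, including CAT and the uniform-allocation loss of [1].

### 2.4 The Mean Search Time

Let $p\in(0,1]^L$. Let $m_t$ be the mean time to pass from step $t$ to step $t+1$, so that $m:=\mathbb ET=\sum_tm_t$. Define
$$o_t=\frac{1-p_t}{p_t},\qquad D_t=1+\sum_{k<t}b(k,t),\qquad R_t=\sum_{k<t}b(k,t)\,m_k,\qquad V_t=\frac{1+R_t}{p_t}.$$
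Here $D_t-1$ is the mean number of steps undone by a miss at $t$, and $R_t$ is the mean time to redo them.

For $S=\{t_1<\dots<t_n\}\subseteq\{1,\dots,L\}$, put $f(S)=\prod_{i<n}b(t_i,t_{i+1})$ and $o^S=\prod_{t\in S}o_t$. Empty products equal one. Finally, let
$$Z=\sum_Sf(S)\,o^S.$$
This sum has the form of a pinning-model partition function [13].

**Proposition 1 (Mean Search Time).**

(i) We have $Z\le m\le LZ$, and
$$m_t=V_t-R_t=1+(1-p_t)V_t=1+\sum_{S:\,\max S=t}D_{\min S}\,f(S)\,o^S.\tag{1}$$

(ii) For every $u>0$,
$$\mathbb P(T\le u)\le u/m,\qquad \mathbb P(T>u)\le\min\{m/u,\ 2^{1-u/(2m)}\}.$$

*Proof.* (i) Conditioning on one expansion gives $m_t=1+(1-p_t)(R_t+m_t)$. This yields the first two equalities, and also
$$m_t-1=o_t\Big(D_t+\sum_{k<t}b(k,t)(m_k-1)\Big).$$
Iterating gives the third. Sum over $t$ and use $1\le D_t\le L$.

(ii) We use the standard submultiplicativity of hitting-time tails. A run visits every step, so the time needed from any step is stochastically at most $T$. Hence $\mathbb P(T>kn)\le\mathbb P(T>n)^k$ for integers $k,n$. Summing over $k$ gives $m\,\mathbb P(T\le n)\le n$, which proves the first bound. The bound $m/u$ is Markov's inequality. For the last bound, take $n=\lfloor2m\rfloor$ and $k=\lfloor u/(2m)\rfloor$. ∎

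## 3 Strategy-Specific Gains

### 3.1 Memoryless Backtracking

A rule is *memoryless* if $b(k,t)=\gamma_{k+1}\cdots\gamma_t$ for numbers $\gamma_j\in[0,1]$. A retreat that has reached step $j$ then continues with probability $\gamma_j$, wherever it began.

**Theorem 1 (Memoryless Gain).** For a memoryless rule, let $G=\sum_{t=1}^L1/D_t$. For $\varepsilon\le1/12$ and an absolute constant $c_0$,
$$\frac{G}{384\,\varepsilon}\ \le\ \Gamma_\varepsilon\ \le\ \frac{c_0\,G\log^2(1/\varepsilon)}{\varepsilon}.$$

The proof is in Appendix A.2. A competitor gains on CE by favoring a tactic that turns out to be correct, and its likelihood ratio is a fair bet. Under memoryless backtracking, search time compounds these bets in the same way as likelihood does. Retained progress gives the competitor a fresh stake of at most $1/D_t$ at step $t$, and $G$ is the total stake.

### 3.2 The Six Strategies

The trace-supported strategies of [1] are as follows.

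- **Pass@$N$** restarts after each miss, so $b\equiv1$. We count its expansions, as for the other strategies.
- **BFS and DFS** retry the current step, so $b\equiv0$.
- **RDFS** resumes at a uniform step in $\{1,\dots,t\}$, so $b(k,t)=k/t$.
- **VDFS** resumes at step $k+1\le t$ with probability proportional to a score $\sigma_k$, where $\sigma_0=1$ and $\sigma_k=(p_1\cdots p_k)^{1/k}$.
- **MCTS** keeps every state it has reached. It expands the shallowest state with fewer than $\lceil\sqrt{n+1}\rceil$ samples, where $n$ is that state's visit count. If there is none, it expands the deepest state reached.

The VDFS rule depends on the generator, and MCTS depends on the search history. The definitions of $T$ and $\Gamma_\varepsilon$ still apply.

**Theorem 2 (Gains of the Six Strategies).** Fix $\varepsilon\le1/12$. Then $\Gamma_\varepsilon=\Theta(\log L)$ for Pass@$N$, RDFS and VDFS, and $\Gamma_\varepsilon=\Theta(L)$ for BFS, DFS and MCTS.

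The proof is in Appendix A.3. Two extensions follow from the definition of the gain.

**Imperfect training.** Suppose that $\hat\mu$ has excess CE loss $\eta=\mathrm{KL}(\mu\|\hat\mu)$. Apply the definition with $\hat\mu$ as the source, and transfer to $\mu$ by Pinsker's inequality. For every $C>\Gamma_\varepsilon$, this gives
$$J_\mu(\hat\mu,CN)\ge J_\mu(\pi,N)-\varepsilon-\sqrt{2\eta}.$$

**Bounded traps.** Suppose that each miss costs between $1$ and $\bar\kappa$ expansions before the rule is applied. The running time then lies between $T$ and $\bar\kappa T$, so the gain changes by at most a factor $\bar\kappa$.

## 4 Backtracking with Memory

### 4.1 Effect of Memory on the Gain

Call $S$ *linked* if $f(S)>0$. For a linked triple $k<s<t$, define the *memory ratio*
$$r(k,s,t)=\frac{b(k,s)\,b(s,t)}{b(k,t)}\in(0,\infty].$$
It compares two probabilities of undoing step $k$: that of a fresh retreat from $s$, and that of a retreat from $t$ which has already reached $s$. Memoryless rules have $r\equiv1$. Define the *memory* of a rule by
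$$\Psi=\max_{\{t_1<\dots<t_n\}\text{ linked}}\ \sum_{i=2}^{n-1}g\big(r(t_{i-1},t_i,t_{i+1})\big),\qquad
g(r)=\begin{cases}1,&r<1/e,\\ \log^2r,&1/e\le r\le e,\\ \log r,&r>e.\end{cases}$$

**Theorem 3 (Memory Determines the Gain).** There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for every backtracking rule and every $\varepsilon\le\varepsilon_0$:

(i) We have
$$c_1\Psi-c_2\ \le\ \log\Gamma_\varepsilon\ \le\ c_2(1+\Psi)\log L+2\log(1/\varepsilon).$$
In particular, $\Gamma_\varepsilon=\infty$ exactly when $\Psi=\infty$.

(ii) If all memory ratios lie in $[1/\bar r,\bar r]$, where $\bar r\ge e$, then
$$\log\Gamma_\varepsilon\le(\bar r+2)\Psi+c_2\log(L/\varepsilon).$$

(iii) There are rules with $\Psi=O(L)$ and $\log\Gamma_\varepsilon\ge L\log L-O(L)$. Thus the factor $\log L$ in (i) is necessary.

The proof is in Appendices B and C. To see the mechanism, place a step $s$ between two difficult steps. It multiplies the search time by about $1+r\,o_s$. When $r=1$, the logarithm of this factor is exactly the CE loss $-\log p_s$. When $r\ne1$, it is an improper scoring rule, and a generator profits from misreporting its probabilities. These profits multiply along the proof.

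### 4.2 Large-Compute Scaling: Can More Budget Replace Alignment?

Suppose that each miss undoes $\Delta$ accepted steps, stopping at the root, where $\Delta$ has a fixed law on $\{0,1,\dots,\infty\}$. Then $b(k,t)=b_{t-k}$, with $b_j=\mathbb P(\Delta\ge j)$. Call the law *geometric* if $b_j=\gamma^j$ for some $\gamma\in[0,1]$. This includes retrying ($\gamma=0$) and restarting ($\gamma=1$). Every law falls into exactly one of the following cases.

**Theorem 4 (Trichotomy of Retreat Laws).**

(i) **Geometric.** For fixed $\varepsilon\le1/12$, we have $\Gamma_\varepsilon=\Theta\big((1-\gamma)L+\log L\big)$.

(ii) **Non-geometric, with every $b_j>0$.** There are $c>0$ and a fixed finite tactic set with the following property. For every large $L$, some source and some budget $N=e^{O(L)}$ satisfy, for every CAT minimizer,
$$J_\mu(\pi^{\mathrm{CAT}},N)\ge1-e^{-cL},\qquad J_\mu(\mu,e^{cL}N)\le e^{-cL}.$$

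(iii) **Bounded, with largest value $d\ge1$.** Let $L\ge d+2$. For every $C\ge1$ and $\eta>0$, some source and some budget $N$ satisfy, for every CAT minimizer,
$$J_\mu(\pi^{\mathrm{CAT}},N)\ge1-\eta,\qquad J_\mu(\mu,CN)\le\eta.$$

The proof is in Appendix C.4. In case (ii), the multiplier that CE needs is at least a positive power of the budget itself.

**Occasional restarts.** Periodic restarts are proposed in [1] to bound off-trace excursions. Consider a randomized version, in which a miss triggers a restart with probability $q\in(0,1)$ and a retry otherwise. Then $r\equiv q$ and $\Psi=(L-2)g(q)$, so Theorem 3 gives $\Gamma_\varepsilon=e^{\Theta(L)}$. The lower bound $\log\Gamma_\varepsilon\ge c_1(L-2)-c_2$ holds for every $q\in(0,1/e]$, however small. At $q=0$ the gain is only $\Theta(L)$.

## 5 Conclusion

The compute that alignment can save is governed by the memory of the backtracking rule. For the six strategies of [1], the CE minimizer catches up with every generator after a logarithmic or linear increase in budget. Among fixed retreat laws, only the geometric ones admit a polynomial guarantee. For all others, CAT can provide an exponential advantage even with unlimited data and capacity.

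**Limitations and Future Work.** The results are worst-case statements about unrestricted generators, and several lower bounds use large tactic sets. They do not predict the gains on a particular benchmark, where limited data and capacity also matter. They cover bounded off-trace excursions but give no credit for alternative proofs. Theorem 3 applies to rules that depend only on the position of the miss. Extending it to general history-dependent searches remains open.

## A Memoryless Search

We use Ville's inequality [14]: a nonnegative supermartingale with constant initial value $M_0$ satisfies $\mathbb P(\max_tM_t\ge x)\le M_0/x$.

Since $J_\mu(\pi,N)$ is continuous in $\pi$, all upper bounds may assume that $\pi$ is strictly positive. Write $\rho=m(\mu)/m(\pi)$, which is a function of $\tau\sim\mu$.

### A.1 From mean times to budgets

**Lemma 1 (Upper reduction).** Fix a trace and let $z=\rho/C$. The gap $\widehat J(\pi;N)-\widehat J(\mu;CN)$ is at most $\min\{1,\sqrt z\}$. If $z\le1$, it is also at most $2z\log_2(2/z)$.

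*Proof.* Put $x=N/m(\pi)$. By Proposition 1(ii), the gap is at most each of $x$, $z/x$ and $2^{1-x/(2z)}$. The first two give $\sqrt z$. If $x>2z\log_2(2/z)$, the third is at most $z$. ∎

**Lemma 2 (Lower reduction).** Let $\pi$ be positive on the support of $\mu$. Let $\mathcal W$ be a set of nonempty prefixes of positive $\mu$-probability, none extending another, with total probability at least $3\varepsilon$. Suppose that $V_{|w|}(\mu)\ge\alpha V_{|w|}(\pi)$ along every $w\in\mathcal W$, where $\alpha>0$. Then for every large $N$ there are $\mu',\pi'$ with
$$J_{\mu'}(\pi',N)-J_{\mu'}(\mu',\alpha N/16)>\varepsilon.$$
In particular, $\Gamma_\varepsilon\ge\alpha/16$.

*Proof.* In both distributions, replace the last tactic of each $w$ by $K_w=\lceil N/(4V_{|w|}(\pi))\rceil$ new tactics that share its probability equally. Let both continue with the same deterministic tactics afterwards.

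This multiplies $V_{|w|}$ by $K_w$, preserves the earlier $m_t$, and makes the later $m_t$ equal to one. By (1), as $N\to\infty$ the affected traces have
$$m(\pi')=N/4+O(1),\qquad m(\mu')\ge\alpha N/4-O(1).$$
By Proposition 1(ii), the gap on these traces is at least $3/4-1/4-o(1)$. All other traces keep their step probabilities, so $\pi'$ solves them with probability $1-o(1)$. The mean gap is at least $3\varepsilon/2-o(1)$. ∎

Proposition 1 and both lemmas also apply to VDFS, because its probabilities $b(\cdot,t)$ depend only on $p_1,\dots,p_{t-1}$.

### A.2 Proof of Theorem 1

Set $\gamma_1=V_0=D_0=0$. For a memoryless rule and $t\ge2$, we have $R_t=\gamma_t(R_{t-1}+m_{t-1})=\gamma_tV_{t-1}$. Therefore
$$V_t=\frac{1+\gamma_tV_{t-1}}{p_t},\qquad D_t=1+\gamma_tD_{t-1},\qquad m=V_L+\sum_{t<L}(1-\gamma_{t+1})V_t.\tag{2}$$
In particular, $V_t\ge D_t$.

**Upper bound.** Let $\rho_t=V_t(\mu)/V_t(\pi)$, with $\rho_0=0$, and let $\rho^*=\max_t\rho_t$. By (2), $\rho\le\rho^*$ and
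$$\rho_t=\frac{\pi_t}{\mu_t}\cdot\frac{1+\gamma_tV_{t-1}(\mu)}{1+\gamma_tV_{t-1}(\pi)}\le\frac{\pi_t}{\mu_t}\Big(\frac1{D_t}+\rho_{t-1}\Big).$$
This is a weighted form of the Shiryaev–Roberts recursion from change detection [15]. Since $\mathbb E[\pi_t/\mu_t\mid y_{<t}]\le1$, the process $\rho_t+\sum_{s>t}1/D_s$ is a nonnegative supermartingale starting at $G$. Hence
$$\mathbb P(\rho^*\ge x)\le G/x.\tag{3}$$

Take $C=G/\delta$ with $\delta\le1/2$, and let $z=\rho/C$. By (3), $\mathbb P(z>1)\le\delta$ and $\mathbb E\min\{z,1\}\le\delta(1+\log(1/\delta))$. Apply Lemma 1 separately on $z>1$, on $z\le\delta$ and on $\delta<z\le1$. The mean gap is at most
$$\delta+2\log_2(2/\delta)\big(\delta+\mathbb E\min\{z,1\}\big)=O\big(\delta\log^2(1/\delta)\big).$$
This is at most $\varepsilon$ when $\delta$ is a small constant multiple of $\varepsilon/\log^2(1/\varepsilon)$.

**Lower bound.** Take $\mathcal Y=\{0,1\}$. At the prefix $0^{t-1}$, give tactic $1$ probability $6\varepsilon/(GD_t)$ under $\mu$ and $1/(2D_t)$ under $\pi$. After a $1$, both continue with zeros. The set $\mathcal W=\{0^{t-1}1:t\le L\}$ has probability at least $1-e^{-6\varepsilon}\ge3\varepsilon$.

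Along the all-zero prefix, induction in (2) gives
$$V_t(\pi)=\frac{2D_t-1}{1-1/(2D_t)}=2D_t.$$
Along $0^{t-1}1$ we therefore have $V_t(\pi)\le4D_t^2$, whereas $V_t(\mu)\ge GD_t^2/(6\varepsilon)$. Apply Lemma 2 with $\alpha=G/(24\varepsilon)$. ∎

### A.3 Proof of Theorem 2

Pass@$N$, RDFS and the retry rule are memoryless, with $D_t$ equal to $t$, $(t+1)/2$ and $1$ respectively. Theorem 1 thus covers all strategies except VDFS and MCTS.

**VDFS, upper bound.** Put $P_k=p_1\cdots p_k$ and $W_t=\sum_{k=0}^{t-1}\sigma_k\le t$. For fixed $p$, VDFS is memoryless with $b(k,t)=W_k/W_t$. Let $Y_t=W_tV_t$ and $Y_0=0$. By (2), $Y_t=(W_t+Y_{t-1})/p_t$ is increasing in $t$, and
$$Y_t=\frac1{P_t}\sum_{j\le t}W_jP_{j-1},\qquad m=\sum_t\frac{Y_t-Y_{t-1}}{W_t}.\tag{4}$$
Let $Y_t^{\mathrm R}$ be the corresponding quantity for RDFS, obtained by setting $W_j=j$. We claim that
$$Y_t\le Y_t^{\mathrm R}\le21\,Y_t.\tag{5}$$
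The first inequality is immediate. For the second, suppose that $P_{j-1}\ge j^{-3}$. Then $\sigma_k\ge j^{-6/j}>1/10$ for $j/2\le k<j$, so $W_j\ge1+\lfloor j/2\rfloor/10\ge j/20$. The remaining indices contribute at most $\sum_{j\ge2}j^{-2}<1=W_1P_0$ to $\sum_jjP_{j-1}$. This proves (5).

Let $\rho^*$ and $G$ refer to RDFS, and put $X=\max_{0\le k\le L}P_k(\pi)/P_k(\mu)\ge1$. Then $W_t(\pi)\le XW_t(\mu)$, and (5) gives $Y_t(\mu)\le21\rho^*Y_t(\pi)$. Therefore
$$m(\mu)\le X\sum_t\frac{Y_t(\mu)-Y_{t-1}(\mu)}{W_t(\pi)}\le21X\rho^*\,m(\pi).$$
The last step is summation by parts, using that $1/W_t(\pi)$ is nonincreasing.

By Ville's inequality and (3), with probability at least $1-\varepsilon/2$ we have both $X\le4/\varepsilon$ and $\rho^*\le4G/\varepsilon$. Lemma 1 now gives $\Gamma_\varepsilon=O(G/\varepsilon^4)$.

**VDFS, lower bound.** Use the instance of Appendix A.2 for RDFS. On the all-zero prefix, $P_k(\pi)=1/(k+1)$ and $P_k(\mu)\ge1/2$, so $\sigma_k\ge1/2$ for both generators. Along $0^{t-1}1$ we thus have $j/2\le W_j\le j$ for all $j\le t$. By (4), $V_t$ is within a factor two of its RDFS value. Lemma 2 applies with $\alpha=G/(96\varepsilon)$.

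**MCTS.** Let $T'$ count the expansions made at the deepest state reached so far. It has the law of the retry time. Among the first $n$ expansions, each state receives at most $\lceil\sqrt n\rceil\le2\sqrt n$ other expansions. Hence $n\le T'+2L\sqrt n$ for all $n\le T$, and so
$$T'\le T\le2T'+4L^2.$$
No search succeeds when $N<L$, so the MCTS gain is at most twice the retry gain plus $4L$.

Conversely, take the retry instance from Lemma 2 with $\alpha=L/(24\varepsilon)$ and $N\ge4L^2$. Under MCTS, $\pi'$ with budget $3N$ beats $\mu'$ with budget $\alpha N/16$ by more than $\varepsilon$. Thus $\Gamma_\varepsilon\ge\alpha/48$. ∎

## B Upper Bounds for Rules with Memory

We prove the upper bounds in Theorem 3. Assume $\Psi<\infty$, and take $\bar r=e$ for part (i). We split $Z$ into pieces, each of which is an inverse likelihood times a slowly varying factor.

### B.1 Splitting the partition function

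Since $\Psi<\infty$, the condition $b(k,s)b(s,t)>0$ implies $b(k,t)>0$. So subsets of linked sets are linked, and every linked set lies in one of the $L$ sets
$$U_a=\{a\}\cup\{t>a:b(a,t)>0\}.$$
Each $U_a$ is linked, because $b(k,t)\ge b(a,t)$ for $a\le k<t$. With $Z_U=\sum_{S\subseteq U}f(S)o^S$, we obtain $Z\le\sum_aZ_{U_a}$.

Fix $U=U_a$. Call a triple *wild* if its ratio is outside $[1/\bar r,\bar r]$. Scan $U$ in increasing order. Start a new block whenever the next point would create a wild triple in the current block.

Suppose that this produces $M+1$ blocks. The $M$ triples that caused the cuts overlap only at endpoints, so each is consecutive in their union. Each has $g\ge1$, and hence $M\le\Psi$. Under the hypothesis of part (ii), $M=0$. Let $\ell$ be the largest value of $2M+2$ over all $a$, so that $\ell\le\min\{2\Psi+2,2L\}$.

The *skeleton* of $S\subseteq U$ consists of its first and last points in each block that it meets. A skeleton $\Sigma$ has at most $\ell$ points, so there are at most $(L+1)^\ell$ skeletons. Let $I$ be the set of points of $U$ lying strictly between two points of $\Sigma$ in the same block. The sets with skeleton $\Sigma$ are exactly the sets $\Sigma\cup A$ with $A\subseteq I$. Define
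$$Q_\Sigma=\prod_{t\in\Sigma}(1+o_t)\sum_{A\subseteq I}f(\Sigma\cup A)\,o^A.$$

**Lemma 3 (Comparison of the pieces).** We have $Z_U\le\sum_\Sigma Q_\Sigma$ and $Q_\Sigma\le e^\Lambda Z$, where $\Lambda=\ell+\Psi(1+\log_2\ell)$.

*Proof.* The first inequality follows from $o_t\le1+o_t$.

For the second, we show that deleting at most $\ell$ points from a linked set lowers $\log f$ by at most $\Lambda$. Delete them in rounds, each time taking the first, third, fifth and so on of those still to be deleted. There are at most $1+\log_2\ell$ rounds, and the points deleted in one round are pairwise non-adjacent.

Deleting an endpoint does not lower $f$. Deleting an interior point lowers $\log f$ by $\log r\le1+g(r)$, where $r$ is the ratio of that point and its two neighbors. The terms $g(r)$ in one round sum to at most $\Psi$. This proves the claim, and so
$$Q_\Sigma=\sum_{\Sigma'\subseteq\Sigma}\sum_{A\subseteq I}f(\Sigma\cup A)\,o^{\Sigma'\cup A}\le e^\Lambda\sum_{\Sigma',A}f(\Sigma'\cup A)\,o^{\Sigma'\cup A}\le e^\Lambda Z.\qquad∎$$

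### B.2 Each piece behaves like an inverse likelihood

**Lemma 4 (Square-root moment).** For every skeleton, $\mathbb E\sqrt{Q_\Sigma(\mu)/Q_\Sigma(\pi)}\le e^{\bar r\Psi/2}$.

*Proof.* Write $Q_\Sigma=F\prod_{t\in\Sigma\cup I}p_t^{-1}$, where
$$F=\sum_{A\subseteq I}f(\Sigma\cup A)\prod_{t\in A}(1-p_t)\prod_{t\in I\setminus A}p_t.$$
We first bound the gradient of $\log F$ in the coordinates $\phi_t=\arccos\sqrt{p_t}$, for $p\in(0,1)^I$.

Let $\nu$ be the law on subsets of $I$ proportional to $f(\Sigma\cup A)o^A$. For $t\in A$, let $r_t=f(\Sigma\cup A)/f(\Sigma\cup A\setminus\{t\})$. This is the memory ratio of $t$ and its neighbors in $\Sigma\cup A$. All three points lie in one block, so $r_t\in[1/\bar r,\bar r]$. Pairing $A$ with $A\setminus\{t\}$ gives
$$\partial_{\phi_t}\log F=\frac2{\sqrt{o_t}}\,\mathbb E_\nu\big[\mathbf 1_{t\in A}(1-1/r_t)\big],\qquad \mathbb E_\nu\big[\mathbf 1_{t\in A}/r_t\big]=o_t\,\nu(t\notin A)\le o_t.$$
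By Cauchy–Schwarz,
$$(\partial_{\phi_t}\log F)^2\le4\,\mathbb E_\nu\big[\mathbf 1_{t\in A}(r_t-1)^2/r_t\big].$$
On $[1/\bar r,\bar r]$ we have $(r-1)^2/r\le\bar r\,g(r)$. Also $\sum_{t\in A}g(r_t)\le\Psi$. Hence $\|\nabla_\phi\log F\|^2\le4\bar r\Psi$.

The function $F$ is positive and continuous on the closed cube, so the resulting Lipschitz bound extends to the boundary. With $\delta_t=|\phi_t(\mu)-\phi_t(\pi)|$, it gives
$$\log\frac{F(\mu)}{F(\pi)}\le2\Big(\bar r\Psi\sum_{t\in I}\delta_t^2\Big)^{1/2}\le\bar r\Psi+\sum_{t\in I}\delta_t^2.\tag{6}$$

We absorb the last sum with the Hellinger affinity, a standard device in the analysis of maximum likelihood (see, e.g., [16]). Let $B_t=\sum_y\sqrt{\mu(y\mid y_{<t})\pi(y\mid y_{<t})}$. Applying Cauchy–Schwarz to the tactics $y\ne y_t$ gives
$$B_t\le\sqrt{\mu_t\pi_t}+\sqrt{(1-\mu_t)(1-\pi_t)}=\cos\delta_t\le e^{-\delta_t^2/2}.$$
Together with (6), this yields
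$$\sqrt{\frac{Q_\Sigma(\mu)}{Q_\Sigma(\pi)}}\le e^{\bar r\Psi/2}\prod_{t\in\Sigma\cup I}\frac{\sqrt{\pi_t/\mu_t}}{B_t}.$$
The index set is deterministic, and the factor indexed by $t$ has conditional mean one given $y_{<t}$. So the product has mean one. ∎

### B.3 Completing the bound

Proposition 1(i) and Lemma 3 give
$$\rho\le Le^\Lambda\sum_{a,\Sigma}Q_\Sigma(\mu)/Q_\Sigma(\pi),$$
a sum of at most $L(L+1)^\ell$ terms. By subadditivity of the square root and Lemma 4,
$$(\mathbb E\sqrt\rho\,)^2\le L^3(L+1)^{2\ell}e^{\Lambda+\bar r\Psi}.$$
Lemma 1 bounds the mean gap by $\mathbb E\sqrt{\rho/C}$. Therefore
$$\Gamma_\varepsilon\le\varepsilon^{-2}L^3(L+1)^{2\ell}e^{\Lambda+\bar r\Psi}.$$
For part (i), substitute $\bar r=e$ and $\ell\le\min\{2\Psi+2,2L\}$. For part (ii), substitute $\ell=2$ and $\Lambda=2+2\Psi$. ∎

## C Lower Bounds for Rules with Memory

In this appendix the steps of the source are independent. At a *hard* step, both $\mu$ and $\pi$ are uniform on the same $K$ tactics, so $o_t=K-1$. At any step not otherwise specified, both choose the same tactic deterministically, so $o_t=0$.

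### C.1 Finite memory

Let $h_0<s_1<h_1<\dots<s_n<h_n$ be linked, with finite ratios $r_i=r(h_{i-1},s_i,h_i)$. Put $H=\{h_0,\dots,h_n\}$ and $x_i=\sqrt{r_i}$. Make every step in $H$ hard.

At $s_i$, use a common tactic $0$ and $K'$ equally likely rare tactics. The rare tactics have total probability $1/4$ under $\mu$ and $1/(1+3x_i)$ under $\pi$. The sets containing $H$ contribute
$$Z^H=(K-1)^{n+1}f(H)\prod_{i=1}^n(1+r_i\,o_{s_i})\tag{7}$$
to $Z$. Thus $Z^H(\mu)/Z^H(\pi)=\exp\sum_i\xi_i$, where the variables
$$\xi_i=\log\frac{1+r_i\,o_{s_i}(\mu)}{1+r_i\,o_{s_i}(\pi)}$$
are independent and do not depend on $K$.

**Lemma 5 (Gain at one step).** There are absolute constants $c_3,c_4>0$ such that, for all sufficiently large $K'$,
$$\mathbb E\xi_i\ge c_3\,g(r_i),\qquad \xi_i^2\le c_4\big(g(r_i)+g(r_i)^2\big).$$

*Proof.* Drop the index. If $r=1$, then $\xi=0$. Otherwise it suffices to prove the bounds in the limit $K'\to\infty$. In this limit,
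$$\xi=\log\frac{3+x^2}{3+x}\ \text{ with probability }\tfrac34,\qquad \xi=\log\frac4{1+3x}\ \text{ with probability }\tfrac14.$$
Bernoulli's inequality gives $(1+3x)/4\le((3+x)/4)^3$, so
$$\mathbb E\xi\ge\frac34\log\frac{4(3+x^2)}{(3+x)^2}=\frac34\log\Big(1+\frac{3(x-1)^2}{(3+x)^2}\Big).$$
This is at least a constant multiple of $\min\{1,\log^2r\}$. Moreover, $\mathbb E\xi=\frac14\log r+O(1)$ as $r\to\infty$. These facts prove the first bound.

For the second, $|\xi|\le|\log x|$ always, and $|\xi|\le\log4$ when $x\le1$. ∎

**Proof of the lower bound in Theorem 3(i) for $\Psi<\infty$.** Since $\Gamma_\varepsilon\ge1$, we may assume $\Psi\ge2$. Take a linked set attaining $\Psi$ and split its interior points by the parity of their index. One class contributes $\Psi'\ge\Psi/2\ge1$. Use its points as the $s_i$ and their neighbors as the $h_i$.

By Lemma 5, $\sum_i\xi_i$ has mean at least $c_3\Psi'$ and variance at most $2c_4\Psi'^2$. Cantelli's inequality gives
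$$\mathbb P\Big(\sum_i\xi_i\ge c_3\Psi'/2\Big)\ge\frac{c_3^2}{c_3^2+8c_4}.$$
Choose $\varepsilon_0\le1/12$ so that the right side is at least $3\varepsilon_0$.

As $K\to\infty$, equation (1) gives $(1-1/K)V_{h_n}=D_{h_0}Z^H+O(K^n)$ for both generators. By (7), $V_{h_n}(\mu)/V_{h_n}(\pi)\to\exp\sum_i\xi_i$. The convergence is uniform over traces, since the ratio depends only on which steps $s_i$ use tactic $0$. Apply Lemma 2 to the prefixes of length $h_n$ in the event above, with $\alpha=\frac12e^{c_3\Psi/4}$. ∎

### C.2 Infinite memory

If $\Psi=\infty$, some $k<s<t$ satisfy $b(k,s)b(s,t)>0$ and $b(k,t)=0$. Make $k$ and $t$ hard. Make $s$ binary, giving tactic $1$ probability $K^{-1/2}$ under $\mu$ and $K^{-1}$ under $\pi$.

The set $\{k,t\}$ contributes nothing to $Z$. On the event $y_s=0$ we therefore have $Z(\pi)=O(K)$, while the set $\{k,s,t\}$ gives $Z(\mu)=\Omega(K^{3/2})$. Take $N=\lceil K^{5/4}\rceil$. For every fixed $C$, Proposition 1 gives, on this event,
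$$\widehat J(\pi;N)=1-O(K^{-1/4}),\qquad \widehat J(\mu;CN)=O(K^{-1/4}).\tag{8}$$
The event has probability $1-K^{-1/2}$. Hence $\Gamma_\varepsilon=\infty$ for every $\varepsilon<1$, which completes Theorem 3(i). ∎

### C.3 Proof of Theorem 3(iii)

Take $b(k,t)=((t-k)!)^{-2}$. Then $r(k,s,t)=\binom{t-k}{s-k}^2\in[4,4^{t-k}]$, so $\Psi\le2L\log4$.

Make steps $1$ and $L$ hard. Make the other steps binary, giving tactic $1$ probability $1/L$ under $\mu$ and $\beta>0$ under $\pi$. With probability at least $1/e$, all these steps use tactic $0$.

On that event, let $K\to\infty$ and then $\beta\to0$. In (1), only the set $\{1,L\}$ survives for $\pi$. Keeping only the full set for $\mu$ shows that the limit of $V_L(\mu)/V_L(\pi)$ is at least
$$\frac{((L-1)!)^2}{(L-1)^{L-2}}=e^{L\log L-O(L)}.$$
Apply Lemma 2. ∎

### C.4 Proof of Theorem 4

Part (i) follows from Theorem 1, because $D_t=1+\gamma+\dots+\gamma^{t-1}$ gives $1/D_t=\Theta(1-\gamma+1/t)$.

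For the other parts we use two observations. Since $1-\widehat J\le-\log\widehat J$, the failure rate of a CAT minimizer is at most the expected CAT loss of any generator. Also, $\widehat J(\pi;N)\ge\prod_t\pi_t$ whenever $N\ge L$.

**Part (iii).** We have $b_1b_d>0$ and $b_{d+1}=0$, so Appendix C.2 applies. By (8), the expected CAT loss of its generator is at most $O(K^{-1/4})+3K^{-1/2}\log K$. This loss and $J_\mu(\mu,CN)$ both tend to zero as $K\to\infty$.

**Part (ii).** Since the law is not geometric, some $u,v\ge1$ satisfy $r=b_ub_v/b_{u+v}\ne1$. Use the construction of Appendix C.1 with
$$h_i=1+i(u+v),\qquad s_i=h_{i-1}+u,\qquad n=\lfloor(L-1)/(u+v)\rfloor.$$
By Lemma 5, we can fix $K'$ so that $a=\mathbb E\xi_1>0$.

We next show that a fixed $K$ suffices. Let $S\subseteq H\cup\{s_1,\dots,s_n\}$. Every consecutive pair of $S\cup H$ has weight at least $b_{u+v}$. All but at most $2|H\setminus S|$ of these pairs are also consecutive in $S$. Hence
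$$f(S)\,o^S\le\theta^{|H\setminus S|}f(S\cup H)\,o^{S\cup H},\qquad \theta=\frac1{(K-1)\,b_{u+v}^2}.$$
Summing over $S$ gives $Z^H\le Z\le(1+\theta)^{n+1}Z^H$. Fix $K$ so that $\log(1+\theta)\le a/8$. Neither $K$ nor $K'$ depends on $L$.

Let $\lambda=\mathbb E\log Z^H(\pi)=O(L)$, so that $\mathbb E\log Z^H(\mu)=\lambda+an$. By (7), each of these logarithms is a constant plus a sum of $n$ bounded independent variables. Hoeffding's inequality and Proposition 1(i) show that, outside an event of probability $e^{-\Omega(L)}$,
$$m(\pi)\le Le^{\lambda+an/4+a/8},\qquad m(\mu)\ge e^{\lambda+7an/8}.$$
Take $N=\lceil e^{\lambda+an/2}\rceil$. For large $L$, these traces have $N\ge m(\pi)\ge L$, and Proposition 1(ii) gives
$$\widehat J(\pi;N)\ge1-e^{-\Omega(L)},\qquad \widehat J(\mu;e^{an/4}N)\le2e^{-an/8}.$$
On the exceptional traces, $-\log\widehat J(\pi;N)\le-\sum_t\log\pi_t=O(L)$. The expected CAT loss of $\pi$ is therefore $e^{-\Omega(L)}$, and this bounds the failure rate of every CAT minimizer. Since $n=\Theta(L)$, both claimed inequalities hold for a sufficiently small $c>0$. ∎
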